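\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Robustness for Pure-Pixel Identification with Approximate SDP Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Gillis and Ma (arXiv:1406.5286): the successive projection algorithm (SPA) is robust to noise when it is preconditioned with an enclosing ellipsoid of approximately minimum volume. The original proof combines the robustness theorem for SPA, perturbation bounds for a semidefinite program (SDP), and the solution of an eigenvalue optimization problem. We use none of these results. Taking the noisy pure pixels as a basis, we bound the conditioning with one application of the arithmetic--geometric mean inequality, and we analyze each step of SPA with one averaging inequality. The resulting statement is stronger than the original one. It allows more noise and, for an $\alpha$-approximate solution of the SDP, the error grows as $\alpha^{-1}$ instead of $\alpha^{-3/2}$, which is optimal.
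\end{abstract}

\section{Introduction}

In blind hyperspectral unmixing, one observes the spectra of $n$ pixels at $m$ wavelengths and looks for the spectra of the $r$ materials, or endmembers, that make up the scene. The linear mixing model writes the data as $X = WH$, with the endmembers stored in $W$ and their abundances in $H$. A pixel made of a single material is called pure. When every material has a pure pixel, unmixing amounts to locating these pixels in the noisy data, a problem also known as near-separable nonnegative matrix factorization~\cite{AGKM12}. We work with the model of~\cite{GV14,GM15}.

\begin{assumption}[Near-Separable Matrix] \label{ass1}
We have $\tilde{X} = WH + N \in \mathbb{R}^{m \times n}$, where $W \in \mathbb{R}^{m \times r}$ has rank~$r$, the columns of $H \in \mathbb{R}^{r \times n}_+$ have $\ell_1$ norm at most one and include the unit vectors $e_1, \dots, e_r$, and the columns of $N$ have $\ell_2$ norm at most~$\epsilon$.
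\end{assumption}

We write $\|\cdot\|$ for the $\ell_2$ norm. For a matrix $M$, we denote its $j$th column by $m_j$, and we set $K(M) = \max_j \|m_j\|$ and $\kappa(M) = \sigma_{\max}(M)/\sigma_{\min}(M)$. If $M$ has $r$ columns, then
\begin{equation} \label{basic}
\|Mx\| \; \leq \; K(M) \, \|x\|_1 \; \leq \; \sqrt{r} \, K(M) \, \|x\| \quad \text{ for all } x \in \mathbb{R}^r .
\end{equation}

\subsection{Successive Projection Algorithm}

The successive projection algorithm (SPA) searches for the pure pixels greedily, each time taking the column farthest from the span of those already extracted; see Alg.~\ref{spa}. Ties may be broken arbitrarily.

\renewcommand{\thealgorithm}{SPA}
\begin{algorithm}[ht!]
\caption{-- Successive Projection Algorithm \cite{MC01} \label{spa}}
\begin{algorithmic}[1]
\REQUIRE A matrix $Y$ and an integer $r$.
\ENSURE An index set $\mathcal{K}$.
\STATE Start from $\mathcal{K} = \emptyset$ and $P = I$.
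\WHILE {$|\mathcal{K}| < r$ and $PY \neq 0$}
\STATE Add to $\mathcal{K}$ an index $j$ maximizing $\|P y_j\|$.
\STATE Let $P$ be the orthogonal projector onto $\{ y_i : i \in \mathcal{K} \}^{\perp}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Gillis and Vavasis established the following guarantee.

\begin{theorem}[\cite{GV14}, Th.~3] \label{thGV}
Under Assumption~\ref{ass1}, if $\epsilon \leq \mathcal{O}\left( \frac{\sigma_{\min}(W)}{\sqrt{r} \, \kappa^2(W)} \right)$, then every column of $W$ lies within $\mathcal{O}\left(\epsilon \, \kappa^2(W)\right)$ of a column of $\tilde{X}$ extracted by SPA.
\end{theorem}

Throughout, $\mathcal{O}(\cdot)$ hides absolute constants, and cited results are numbered as in the arXiv versions.

\subsection{Preconditioning}

To weaken the dependence on $\kappa(W)$, one can run SPA on $Q\tilde{X}$ for a suitable matrix~$Q$. For $m = r$, Gillis and Vavasis~\cite{GV15} chose $Q$ so that $Q^TQ = A^*$, where
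\begin{equation} \label{SDP}
A^* \; = \; \argmax_{A \succeq 0} \; \det(A) \quad \text{ such that } \quad \tilde{x}_j^T A \tilde{x}_j \leq 1 \; \text{ for all } j .
\end{equation}
This semidefinite program (SDP) computes the smallest origin-centered ellipsoid around the data. For $0 < \alpha \leq 1$, a feasible matrix $A$ with $\det(A) \geq \alpha \det(A^*)$ is called an \emph{$\alpha$-approximate solution}. The main theorem of Gillis and Ma states that such a solution is good enough.

\begin{theorem}[\cite{GM15}, Th.~4] \label{thGM}
Let Assumption~\ref{ass1} hold with $m = r$, and let $Q \in \mathbb{R}^{r \times r}$ be such that $Q^TQ$ is an $\alpha$-approximate solution of~\eqref{SDP}. If
\[
\epsilon \leq \mathcal{O}\left( \min\left( \frac{1}{r}, \alpha^{3/2} \right) \frac{\sigma_{\min}(W)}{\sqrt{r}} \right),
\]
then the set $\mathcal{K}$ returned by SPA on $Q\tilde{X}$ satisfies $\max_i \min_{j \in \mathcal{K}} \|\tilde{x}_j - w_i\| \leq \mathcal{O}\left( \epsilon \, \kappa(W) \, \alpha^{-3/2} \right)$.
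\end{theorem}

\subsection{Motivation and Contribution of the Paper}

The only proof of Theorem~\ref{thGM} that we know of is the original one, which has two parts. The first part bounds $\kappa(QW)$. It takes determinant and trace estimates from \cite[Lemmas~1--3]{GV15}, and then maximizes a ratio of eigenvalues using Lagrange multipliers \cite[Lemma~3 and Appendix~A]{GM15}. The second part transfers Theorem~\ref{thGV} to $Q\tilde{X}$ through \cite[Cor.~1]{GV15} and \cite[Cor.~1]{GM15}.

Much of the work is therefore inside Theorem~\ref{thGV}. Its proof, which also covers other strongly convex selection rules, analyzes a step of SPA by maximizing a convex function over a truncated simplex, with five types of vertices to examine \cite[Lemma~2]{GV14}, and then by perturbing that function. The later analyses of Jin et al.~\cite{JKMTW24} and of Barbarino and Gillis~\cite{BG24} instead construct a small simplex near each vertex and show that the selected point falls near one of them. The sharper one-step bound of~\cite{BG24} measures the edges of these simplices by solving quadratic equations.

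Our aim is a \emph{proof from first principles, including the analysis of SPA}. The contribution is twofold:
\begin{enumerate}
\item In Section~\ref{analysis}, we prove the following with two short lemmas (see Theorem~\ref{mainth}):
\begin{quote}
In the setting of Theorem~\ref{thGM}, if $\epsilon \leq \mathcal{O}\left( \min\left( \frac{1}{r}, \frac{\alpha}{\sqrt{r}} \right) \sigma_{\min}(W) \right)$, then the error is at most $\mathcal{O}\left( \epsilon \, \kappa(W) \, \alpha^{-1} \right)$.
\end{quote}
This implies Theorem~\ref{thGM}. The main simplification is the one-line inequality~\eqref{key}, which replaces the case analyses and geometric constructions described above.

\item In Section~\ref{tight}, we show on a two-by-three matrix that the new error bound is tight.
\end{enumerate}

Several ideas are borrowed, although we prove everything we use. Writing the data in terms of the noisy pure pixels is a device of Mizutani \cite[Section~3.1]{M16}, who studied the exact solution of~\eqref{SDP} under a bound on the spectral norm of~$N$. Playing the determinant against the trace is the strategy of~\cite{GV15,GM15}, and the feasible point in Lemma~\ref{lemkap} is modeled on \cite[Lemma~1]{GV15}. The way we apply the arithmetic--geometric mean (AM--GM) inequality is due to Guggenheimer, Edelman and Johnson~\cite{GEJ95}. Finally, the induction in Lemma~\ref{lemspa} follows the outline of~\cite{GV14}: extracted endmembers have small residuals, the others stay well separated, and so the next pixel has one abundance close to one.

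\section{Analysis of SPA with an Approximate Ellipsoid} \label{analysis}

The proof has three steps:
\begin{itemize}
\item Change basis so that the pure pixels carry no noise (Equation~\eqref{basis}).
\item Show that $Q$ makes this basis well-conditioned (Lemma~\ref{lemkap}).
\item Show that SPA then extracts pixels whose abundances are nearly unit vectors (Lemma~\ref{lemspa}).
\end{itemize}
Since $Q$ does not affect the abundances, no error estimate has to be mapped back through $Q^{-1}$.

\subsection{Bounding the Condition Number} \label{seckap}

In this subsection, Assumption~\ref{ass1} holds with $m = r$ and $\epsilon \leq \frac{\sigma_{\min}(W)}{30 r}$. For each $i$, choose an index $j$ with $h_j = e_i$ and set $\tilde{w}_i = \tilde{x}_j$. The resulting matrix $\tilde{W}$ satisfies $K(\tilde{W} - W) \leq \epsilon$, so \eqref{basic} gives $\sigma_{\min}(\tilde{W}) \geq \sigma_{\min}(W) - \sqrt{r}\epsilon \geq \frac{2}{3} \sigma_{\min}(W)$. The columns of $\tilde{X} - \tilde{W}H = N - (\tilde{W} - W)H$ have norm at most $2\epsilon$. Hence we can write
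\begin{equation} \label{basis}
\tilde{X} = \tilde{W} (H + G), \quad \text{ where } \quad K(G) \; \leq \; \delta := \frac{3 \epsilon}{\sigma_{\min}(W)} \; \leq \; \frac{1}{10 r} .
\end{equation}
In particular, $K(H+G) \leq 1 + \delta$.

\begin{lemma} \label{lemkap}
If $Q \in \mathbb{R}^{r \times r}$ and $Q^TQ$ is an $\alpha$-approximate solution of~\eqref{SDP}, then $B = Q\tilde{W}$ is nonsingular and $\kappa^2(B) \leq 5/\alpha$.
\end{lemma}
\begin{proof}
By~\eqref{basis}, the matrix $(1+\delta)^{-2} (\tilde{W}\tilde{W}^T)^{-1}$ is feasible for~\eqref{SDP}. Therefore
\[
\det(B)^2 \; \geq \; \alpha \det(A^*) \det(\tilde{W})^2 \; \geq \; \alpha (1+\delta)^{-2r} \; \geq \; \alpha (1 - 2r\delta) \; \geq \; \frac{4\alpha}{5} .
\]
This settles the case $r = 1$, where $\kappa(B) = 1$. For $r \geq 2$, let $s_1 \geq \dots \geq s_r$ be the singular values of~$B$. The columns of $B$ are columns of $Q\tilde{X}$, so they have norm at most one by feasibility of $Q^TQ$. Thus $\sum_i s_i^2 \leq r$, and the $r$ numbers $s_1^2/2, \, s_1^2/2, \, s_2^2, \dots, s_{r-1}^2$ have mean at most one. By the AM--GM inequality, their product $\frac{1}{4} \kappa^2(B) \det(B)^2$ is at most one, which gives the result.
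\end{proof}

\subsection{Bounding the Abundance Errors of SPA}

The next lemma does not involve the ellipsoid. It applies to any matrix with noiseless pure pixels.

\begin{lemma} \label{lemspa}
Let $Y = BH + E$, where $H$ is as in Assumption~\ref{ass1}, $B$ has rank $r$, and every column of $B$ is a column of~$Y$. Let $\sigma = \sigma_{\min}(B)$. If
\[
\rho \; := \; \frac{16 \, K(Y) \, K(E)}{\sigma^2} \; \leq \; \frac{1}{4\sqrt{r}} ,
\]
then SPA applied to $Y$ returns $r$ indices, which can be ordered as $j_1, \dots, j_r$ so that $\|h_{j_i} - e_i\|_1 \leq \rho$ for all~$i$.
\end{lemma}
\begin{proof}
Since $\sigma \leq K(B) \leq K(Y)$, we have $K(E) \leq \frac{\sigma}{64\sqrt{r}}$. We argue by induction. Suppose that SPA has extracted $j_1, \dots, j_k$, with $0 \leq k < r$, and that $\|h_{j_i} - e_i\|_1 \leq \rho$ for $1 \leq i \leq k$ after renumbering the columns of $B$ and the rows of~$H$. Let $P$ be the current projector and let $p = Py_j$ be any longest column of~$PY$. Set $v_0 = 0$ and $v_i = Pb_i$ for $1 \leq i \leq r$. Because the $b_i$'s are columns of $Y$,
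\begin{equation} \label{greedy}
\|v_i\| \leq \|p\| \quad \text{ for all } i .
\end{equation}

\emph{(a) The points $v_{k+1}, \dots, v_r$ are far from each other.} Let $T = [y_{j_1}, \dots, y_{j_k}, b_{k+1}, \dots, b_r]$. We have $T = B(I + F) + E'$ with $K(F) \leq \rho$ and $K(E') \leq K(E)$, so \eqref{basic} gives
\[
\sigma_{\min}(T) \; \geq \; \sigma (1 - \sqrt{r}\rho) - \sqrt{r} K(E) \; \geq \; \frac{3\sigma}{4} - \frac{\sigma}{64} \; \geq \; \frac{\sigma}{\sqrt{2}} .
\]
For $i > k$, the vector $v_i$ is $b_i$ minus a combination of $y_{j_1}, \dots, y_{j_k}$, that is, $v_i = T(e_i - c_i)$ with $c_i$ supported on $\{1, \dots, k\}$. Hence $\|v_i\| \geq \sigma/\sqrt{2}$ for $i > k$, and $\|v_i - v_{i'}\| \geq \sigma$ for distinct $i, i' > k$. In particular $\|p\| \geq \sigma/\sqrt{2}$, so SPA does not stop.

\emph{(b) The points $v_0, \dots, v_k$ are far from $p$.} For $1 \leq i \leq k$, the equality $Py_{j_i} = 0$ gives $v_i = PB(e_i - h_{j_i}) - PE(:,j_i)$. By \eqref{basic} and~\eqref{greedy}, $\|v_i\| \leq \rho \|p\| + K(E)$, and this also holds for $i = 0$. Therefore
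\[
\|p - v_i\| \; \geq \; \frac{3}{4} \cdot \frac{\sigma}{\sqrt{2}} - \frac{\sigma}{64} \; \geq \; \frac{\sigma}{2} \quad \text{ for } 0 \leq i \leq k .
\]

\emph{(c) On average, the points $v_i$ are close to $p$.} Let $\lambda_1, \dots, \lambda_r$ be the entries of $h_j$ and let $\lambda_0 = 1 - \|h_j\|_1$. These weights are nonnegative, they sum to one, and $p - \sum_i \lambda_i v_i = PE(:,j)$. Expanding the squares and using~\eqref{greedy}, we obtain
\begin{equation} \label{key}
\sum_{i=0}^r \lambda_i \|p - v_i\|^2 \; \leq \; 2 \sum_{i=0}^r \lambda_i \, p^T (p - v_i) \; = \; 2 \, p^T P E(:,j) \; \leq \; 2 K(Y) K(E) \; = \; \frac{\rho \sigma^2}{8} .
\end{equation}

By (a) and (b), there is an index $\ell > k$ such that $\|p - v_i\| \geq \sigma/2$ for all $i \neq \ell$. The left-hand side of~\eqref{key} is then at least $(1 - \lambda_\ell)\sigma^2/4$, so that $\|h_j - e_\ell\|_1 \leq 2(1 - \lambda_\ell) \leq \rho$. Exchanging the labels $\ell$ and $k+1$ completes the induction.
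\end{proof}

\subsection{Robustness of Preconditioned SPA}

It remains to put the two lemmas together.

\begin{theorem} \label{mainth}
Let Assumption~\ref{ass1} hold with $m = r$, and let $Q \in \mathbb{R}^{r \times r}$ be such that $Q^TQ$ is an $\alpha$-approximate solution of~\eqref{SDP}. If
\begin{equation} \label{noise}
\epsilon \; \leq \; \min\left( \frac{1}{30 \, r} , \frac{\alpha}{1200 \sqrt{r}} \right) \sigma_{\min}(W) ,
\end{equation}
then SPA applied to $Q\tilde{X}$ returns $r$ indices, which can be ordered as $j_1, \dots, j_r$ so that
\[
\|\tilde{x}_{j_i} - w_i\| \; \leq \; 265 \, \frac{\epsilon \, \kappa(W)}{\alpha} \quad \text{ for all } i .
\]
\end{theorem}
\begin{proof}
Let $Y = Q\tilde{X}$ and $B = Q\tilde{W}$. By~\eqref{basis}, $Y = BH + E$ with $E = BG$, where $K(E) \leq \delta \, \sigma_{\max}(B)$ and $K(Y) \leq (1+\delta) \sigma_{\max}(B)$. By Lemma~\ref{lemkap} and $\delta \leq \frac{1}{10}$, the quantity $\rho$ of Lemma~\ref{lemspa} satisfies
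\[
\rho \; \leq \; 16 \, \delta (1+\delta) \, \kappa^2(B) \; \leq \; \frac{88 \, \delta}{\alpha} \; = \; \frac{264 \, \epsilon}{\alpha \, \sigma_{\min}(W)} \; \leq \; \frac{1}{4\sqrt{r}} .
\]
Hence Lemma~\ref{lemspa} applies, and
\[
\|\tilde{x}_{j_i} - w_i\| \; \leq \; \|W(h_{j_i} - e_i)\| + \epsilon \; \leq \; \sigma_{\max}(W) \, \rho + \epsilon \; \leq \; 265 \, \frac{\epsilon \, \kappa(W)}{\alpha} . \qedhere
\]
\end{proof}

Theorem~\ref{thGM} follows for all $r \geq 1$ and all $0 < \alpha \leq 1$. Indeed, its hypothesis with the constant $\frac{1}{1200}$ implies~\eqref{noise}, while $\alpha^{-1} \leq \alpha^{-3/2}$. For fixed $\alpha$, the admissible noise level improves from the order $\sigma_{\min}(W)/r^{3/2}$ of~\cite{GV15,GM15} to the order $\sigma_{\min}(W)/r$.

\begin{remark}
Lemma~\ref{lemspa} also proves Theorem~\ref{thGV}. For any $m \geq r$, take $Y = \tilde{X}$ and $B = \tilde{W}$. Then $K(E) \leq 2\epsilon$, $K(Y) \leq \sigma_{\max}(W) + \epsilon$ and $\sigma \geq \sigma_{\min}(W) - \sqrt{r}\epsilon$. The lemma therefore applies under the weaker condition $\epsilon \leq \mathcal{O}\left( \frac{\sigma_{\min}(W)}{\sqrt{r} \, \kappa(W)} \right)$, and the error is at most $\sigma_{\max}(W)\rho + \epsilon = \mathcal{O}\left(\epsilon \, \kappa^2(W)\right)$.
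\end{remark}

\section{Tightness of the Error Bound} \label{tight}

For the exact solution of~\eqref{SDP}, Barbarino and Gillis showed that an error of order $\epsilon \, \kappa(W)$ can occur \cite[Th.~11]{BG24}. The following example, which plays no role in the proof above, shows that the additional factor $\alpha^{-1}$ is needed. Let $0 < \epsilon \leq \alpha \leq \frac{1}{3}$, $s \geq 1$ and $t = \epsilon/\alpha$, and take
\[
W = \begin{pmatrix} 1 & 1 \\ s & -s \end{pmatrix}, \quad
H = \begin{pmatrix} 1 & 0 & 1 - t/2 \\ 0 & 1 & t/2 \end{pmatrix}, \quad
\tilde{X} = \begin{pmatrix} 1 & 1 & 1 + \epsilon \\ s & -s & (1-t)s \end{pmatrix} .
\]
Assumption~\ref{ass1} holds, with $\sigma_{\min}(W) = \sqrt{2}$ and $\kappa(W) = s$. For $A = Q^TQ = \frac{1}{2}\diag(1, \alpha/s^2)$, we have
\[
\tilde{x}_1^T A \tilde{x}_1 \; = \; \tilde{x}_2^T A \tilde{x}_2 \; = \; \frac{1+\alpha}{2}
\; < \; \frac{1 + \alpha + \epsilon^2 + \epsilon^2/\alpha}{2} \; = \; \tilde{x}_3^T A \tilde{x}_3 \; \leq \; 1 .
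\]
The diagonal entries of $W^TA^*W$ are at most one, so $\det(A^*) \leq \det(W)^{-2} = \frac{1}{4s^2} = \det(A)/\alpha$. Hence $A$ is an $\alpha$-approximate solution. SPA applied to $Q\tilde{X}$ extracts the third column first, and therefore misses one of the first two. The missed endmember is at distance at least $ts = \epsilon \, \kappa(W)/\alpha$ from both extracted columns of~$\tilde{X}$. Since $\epsilon$ can be arbitrarily small, the error bound of Theorem~\ref{mainth} is attained up to a constant factor.

\section{Conclusion and Further Research}

In this paper, we derived the robustness of SPA under approximate SDP preconditioning from a change of basis, the AM--GM inequality and the averaging inequality~\eqref{key}. The argument does not rely on any earlier analysis of SPA or of the SDP, and it gives the optimal dependence of the error on~$\alpha$.

We leave two questions open:
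\begin{itemize}
\item Gillis and Vavasis~\cite{GV15} asked for the optimal dependence of the noise level on~$r$. The term of order $1/r$ in~\eqref{noise} is needed only for the determinant estimate of Lemma~\ref{lemkap}. Can an equally short argument replace it with a term of order $1/\sqrt{r}$?
\item Inequality~\eqref{key} uses little about the projection step. Does it also shorten the analysis of other greedy pure-pixel search algorithms?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{MC01}
M.C.U. Ara\'ujo, T.C.B. Saldanha, R.K.H. Galv\~ao, T. Yoneyama, H.C. Chame and V. Visani.
The successive projections algorithm for variable selection in spectroscopic multicomponent analysis.
\emph{Chemometrics and Intelligent Laboratory Systems} 57(2), 65--73 (2001).

\bibitem{AGKM12}
S. Arora, R. Ge, R. Kannan and A. Moitra.
Computing a nonnegative matrix factorization -- provably.
In \emph{Proc. 44th Symposium on Theory of Computing}, 145--162 (2012).

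\bibitem{BG24}
G. Barbarino and N. Gillis.
On the robustness of the successive projection algorithm.
arXiv:2411.16195 (2024).

\bibitem{GM15}
N. Gillis and W.-K. Ma.
Enhancing pure-pixel identification performance via preconditioning.
\emph{SIAM J. Imaging Sciences} 8(2), 1161--1186 (2015). arXiv:1406.5286.

\bibitem{GV14}
N. Gillis and S.A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
\emph{IEEE Trans. Pattern Analysis and Machine Intelligence} 36(4), 698--714 (2014). arXiv:1208.1237.

\bibitem{GV15}
N. Gillis and S.A. Vavasis.
Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization.
\emph{SIAM J. Optimization} 25(1), 677--698 (2015). arXiv:1310.2273.

\bibitem{GEJ95}
H.W. Guggenheimer, A.S. Edelman and C.R. Johnson.
A simple estimate of the condition number of a linear system.
\emph{College Mathematics Journal} 26(1), 2--5 (1995).

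\bibitem{JKMTW24}
J. Jin, Z.T. Ke, G. Moryoussef, J. Tang and J. Wang.
Improved algorithm and bounds for successive projection.
In \emph{International Conference on Learning Representations} (2024). arXiv:2403.11013.

\bibitem{M16}
T. Mizutani.
Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem.
arXiv:1506.08387 (2015).

\end{thebibliography}

\end{document}
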